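# A rounding proof of the margin bound for AdaBoost$_{\mathbb R}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

AdaBoost$_{\mathbb R}$, due to Nock and Nielsen, boosts real-valued weak hypotheses with an affine weight update. Its main theorem bounds the whole empirical margin distribution of the final vote. We prove this theorem in a few lines, with no auxiliary lemma, by rounding each real prediction to a random sign with the same mean. The affine update is unchanged on average, and on signs it is exactly exponential, so one use of Jensen's inequality relates the final weights to the margins. The resulting bound needs neither the empirical Bayes term nor the maximum of the original statement. The same rounding shows that every run of AdaBoost$_{\mathbb R}$ is the marginal of a run of discrete AdaBoost.

*Keywords:* AdaBoost; Boosting; Margins; Randomized rounding

## 1. Introduction

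Boosting builds an accurate vote out of *weak* hypotheses. For discrete AdaBoost [2], whose weak hypotheses output signs, the analysis is short. The final weight of an example is exponential in minus its margin, and the weights sum to one, so few examples can have a small margin [9].

Nock and Nielsen [7] extended the algorithm to real-valued hypotheses with an update that is no longer exponential. Their algorithm, AdaBoost$_{\mathbb R}$, has since been used for learning from private data [8] and for boosting noisy quantum classifiers [5]. Its main guarantee is a margin bound [7, Theorem 1], of which the boosting property [7, Theorem 2] is a consequence. The published proof uses a two-variable inequality, a regrouping of the sample around the empirical Bayes rule, and case distinctions on the sign of the margin threshold.

In this paper, we show that the discrete argument is enough. A number in $[-1,1]$ is the mean of a random sign, and an affine update commutes with taking means. Hence the weights of AdaBoost$_{\mathbb R}$ are *averages of exponential weights*, and the bound follows. Our contribution is this proof and the reduction behind it. We claim no novelty for the slightly sharper bound that comes out of it.

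Section 2 gives definitions and earlier work. Section 3 contains the proof, its consequence for boosting, and a comparison with previous arguments. Section 4 concludes.

## 2. Definitions and related work

Let $\mathcal S=\{(\boldsymbol x_i,y_i):1\le i\le m\}$ be a sample from $\mathcal X\times\{-1,+1\}$, with initial distribution $\boldsymbol w_1=\boldsymbol u$. An observation may occur several times, and with both labels. At round $t=1,\dots,T$, a weak learner *WL* receives $(\mathcal S,\boldsymbol w_t)$ and returns $h_t:\mathcal X\to\mathbb S\subseteq\mathbb R$. Put

$$
h_t^\star=\max_i|h_t(\boldsymbol x_i)|,\qquad
r_{t,i}=\frac{y_ih_t(\boldsymbol x_i)}{h_t^\star}\in[-1,1],\qquad
\mu_t=\sum_{i=1}^m w_{t,i}r_{t,i}.
$$

AdaBoost$_{\mathbb R}$ computes

$$
w_{t+1,i}=w_{t,i}\,\frac{1-\mu_tr_{t,i}}{1-\mu_t^2},\qquad
a_t=\frac12\ln\frac{1+\mu_t}{1-\mu_t}, \tag{1}
$$

and outputs $H_T=\sum_t\alpha_th_t$, with $\alpha_t=a_t/h_t^\star$. Thus

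$$
y_iH_T(\boldsymbol x_i)=\sum_{t=1}^T a_tr_{t,i}. \tag{2}
$$

These formulas presuppose $h_t^\star>0$ and $|\mu_t|<1$. The limiting cases are treated after Theorem 1. Each $\boldsymbol w_t$ is a distribution, because the factors in (1) are positive and have mean one under $\boldsymbol w_t$.

The *margin* of $H_T$ on an example, and its *margin error* at level $\theta$, are

$$
\nu_T((\boldsymbol x,y))=\frac{e^{yH_T(\boldsymbol x)}-1}{e^{yH_T(\boldsymbol x)}+1},\qquad
\nu_{\boldsymbol u,H_T,\theta}=\sum_{i:\ \nu_T((\boldsymbol x_i,y_i))\le\theta}u_i .
$$

For $\theta\in[-1,1)$, write $K_\theta=(1+\theta)/(1-\theta)$. Clearing denominators gives

$$
\nu_T((\boldsymbol x,y))\le\theta\iff e^{yH_T(\boldsymbol x)}\le K_\theta. \tag{3}
$$

Let $\epsilon_{\boldsymbol u,H^*}\ge0$ be the empirical Bayes risk, that is, the least $\boldsymbol u$-weighted error of any classifier on $\mathcal S$. Theorem 1 of [7] states that, for all $\mathbb S\subseteq\mathbb R$, $T\ge1$ and $\theta\in[-1,1]$,

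$$
\nu_{\boldsymbol u,H_T,\theta}\le\epsilon_{\boldsymbol u,H^*}+\max\{1,K_\theta\}\exp\Big(-\frac12\sum_{t=1}^T\mu_t^2\Big). \tag{4}
$$

At $\theta=1$ the right-hand side is infinite, and there is nothing to prove.

The proof in [7] starts from its Lemma 2, the inequality

$$
1-ab\ \ge\ \sqrt{1-a^2}\,\exp\Big(-\frac b2\ln\frac{1+a}{1-a}\Big),\qquad a,b\in[-1,1]. \tag{5}
$$

This bounds an exponential by a chord, a device used by Hoeffding [4] and, in boosting, by Freund and Schapire [2] and Schapire and Singer [10]. Bounding a margin error by summing the final weights goes back to Schapire et al. [9]. Applying that step to inequality (14) of [7] already gives (4) without the Bayes term. We recall that the conference version [6] states the bound without this term, but have not been able to check it. Nock et al. [8] give the corresponding bound on the exponential loss for the same update.

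Random signs also have a history in boosting. Freund and Schapire [2] interpret a bounded real prediction as a randomized one. Grossmann [3] boosts classifiers that are themselves random, averages the exponential update over their outcomes, and expresses the final weights as expected exponential losses. The equalities in (8) below are an instance of his computation. Wang et al. [11] study a probabilistic AdaBoost in terms of strings of outcomes, which is close to our Section 3.3.2. Both works concern random votes. We observe that (1) is such an averaged update, and use this to control the deterministic vote $H_T$.

## 3. Our proof by rounding

### 3.1. The margin bound

The following theorem implies (4).

**Theorem 1.** *For all $\mathbb S\subseteq\mathbb R$, $T\ge1$ and $\theta\in[-1,1)$, with $Z=\prod_{t=1}^T\sqrt{1-\mu_t^2}$, we have*

$$
\nu_{\boldsymbol u,H_T,\theta}\ \le\ K_\theta Z\ \le\ K_\theta\exp\Big(-\frac12\sum_{t=1}^T\mu_t^2\Big). \tag{6}
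$$

**Proof.** Since $e^{a_t}=\sqrt{(1+\mu_t)/(1-\mu_t)}$, we have

$$
1-\mu_t\sigma=\sqrt{1-\mu_t^2}\;e^{-a_t\sigma}\qquad\text{for }\sigma=\pm1. \tag{7}
$$

Fix $i$, and draw independent signs $\sigma_1,\dots,\sigma_T$ with $\mathbf E\sigma_t=r_{t,i}$. Then

$$
Z\,w_{T+1,i}
\;=\;u_i\,\mathbf E\prod_{t=1}^T\frac{1-\mu_t\sigma_t}{\sqrt{1-\mu_t^2}}
\;=\;u_i\,\mathbf E\,e^{-\sum_ta_t\sigma_t}
\;\ge\;u_i\,e^{-y_iH_T(\boldsymbol x_i)}. \tag{8}
$$

The first step is (1) and independence, the second is (7), and the third is Jensen's inequality $\mathbf Ee^X\ge e^{\mathbf EX}$ with (2).

By (3) and (8), every example with margin at most $\theta$ satisfies $u_i\le K_\theta Z\,w_{T+1,i}$. Summing over these examples, whose final weights total at most one, gives the first inequality of (6). The second follows from $1-\mu_t^2\le e^{-\mu_t^2}$. $\square$

*Limiting cases.* A hypothesis with $h_t^\star=0$ is ignored: we set $r_{t,i}=\mu_t=\alpha_t=0$, and the proof is unchanged. When $|\mu_t|=1$, the convention of [7, Section 3.3.2] leaves the weights as they are, so every $\boldsymbol w_t$ has the same support as $\boldsymbol u$. On this support, $|\mu_t|=1$ forces $r_{t,i}=\mu_t$, and every such round contributes $+\infty$ to (2). All examples of positive weight then have margin $1$, and the left-hand side of (6) is zero.

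### 3.2. Boosting labels and confidences

The passage from Theorem 1 to the boosting property is the standard VC argument indicated in [7]. We write it out for completeness. Examples are now drawn independently from a distribution $D$, and $\boldsymbol u$ is uniform. The Weak Learning Assumption is:

**(WLA)** $\ |\mu_t|\ge\gamma>0$ for all $t$.

Fix $\theta\in(-1,1)$. Let $\mathcal R_T$ be the family of sets

$$
\Big\{(\boldsymbol x,y):\ y\sum_{t=1}^Tc_tg_t(\boldsymbol x)\le\ln K_\theta\Big\},
$$

where the $c_t$ are real and the $g_t$ are possible outputs of *WL*. We use the usual conventions of the model. Weak hypotheses are computed and evaluated in polynomial time. The family $\mathcal R_T$ is suitably measurable, and its VC dimension is at most $d(T)$, a polynomial in $T$ and the size parameters of the problem.

This last condition is implicit in the appeal to VC bounds in [7]. It holds, for instance, when weak hypotheses are described by a polynomial number $s$ of bits. Indeed, halfspaces of $\mathbb R^T$ cut at most $(N+1)^{T+1}$ subsets out of $N$ points. If $\mathcal R_T$ shatters $N$ points, then $2^N\le2^{sT}(N+1)^{T+1}$, so $N$ is polynomially bounded.

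We use the $\varepsilon$-net theorem in the following form [1]. For a suitably measurable family of VC dimension at most $d$, a sample of size

$$
m\ge\max\Big\{\frac4\varepsilon\log_2\frac2\delta,\ \frac{8d}\varepsilon\log_2\frac{13}\varepsilon\Big\} \tag{9}
$$

meets, with probability at least $1-\delta$, every member of the family whose probability exceeds $\varepsilon$.

**Theorem 2.** *Let $\mathbb S\subseteq\mathbb R$, $\varepsilon,\delta\in(0,1)$ and $\theta\in(-1,1)$. Under the WLA, with probability at least $1-\delta$, AdaBoost$_{\mathbb R}$ returns $H_T$ such that*

$$
\mathbf{Pr}_{(\boldsymbol x,y)\sim D}\big[\nu_T((\boldsymbol x,y))\le\theta\big]\le\varepsilon,
$$

*in time polynomial in $1/\varepsilon$, $1/\delta$, $1/\gamma$, $1/(1-\theta)$ and the size parameters. In particular, it is a boosting algorithm.*

**Proof.** Take $T=1+\lfloor2\gamma^{-2}\ln(m\max\{1,K_\theta\})\rfloor$. Theorem 1 gives $\nu_{\boldsymbol u,H_T,\theta}<1/m$. So the sample misses the set $\{\nu_T\le\theta\}$, which belongs to $\mathcal R_T$ by (3). If some $|\mu_t|=1$, a large enough finite multiple of $\mu_th_t$ serves as the output and has the same two properties.

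Since $d(T)$ grows only polylogarithmically in $m$, a polynomially bounded $m$ satisfies (9) with $d=d(T)$. The $\varepsilon$-net theorem now gives the bound. For the last assertion take $\theta=0$, since a misclassified example has margin at most zero. $\square$

### 3.3. Discussion

#### 3.3.1. Comparison with earlier proofs

The proof in [7] establishes (5) and applies it at every round. It then groups the examples by observation and splits each group according to the empirical Bayes rule. Three further estimates, numbered (15)–(17) there, are derived with separate arguments for $\theta\ge0$ and $\theta<0$. The proof above needs no such grouping, estimates or cases. Its only analytic input is $e^x\ge1+x$, which gives the last step directly, and gives Jensen's inequality when applied to $X-\mathbf EX$.

The shortest argument we can assemble from earlier work proves (5), multiplies it over the rounds, and sums the weights as in [9]. The gain over that argument is more modest. The two-variable inequality no longer has to be found, stated or proved: one checks (7) at two points, and the rest is an equality up to a single use of Jensen's inequality. Both arguments rest on the convexity of the exponential, and for $T=1$, (8) is equivalent to (5) with $|a|<1$.

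#### 3.3.2. Every real run is the marginal of a discrete run

Lemma 1 of [7] shows that discrete AdaBoost is a special case of AdaBoost$_{\mathbb R}$. Rounding gives a converse. It is not needed above, but it explains why the two algorithms obey the same bound.

Recall that, given a hypothesis of weighted error $\epsilon$, discrete AdaBoost divides the weights of correctly classified examples by $2(1-\epsilon)$ and the others by $2\epsilon$. Its coefficient is $\frac12\ln((1-\epsilon)/\epsilon)$.

Fix a run of AdaBoost$_{\mathbb R}$ with all $|\mu_t|<1$. Replace example $i$ by copies $(i,\boldsymbol\sigma)$, for $\boldsymbol\sigma\in\{-1,+1\}^T$, with label $y_i$ and initial weight

$$
W_1(i,\boldsymbol\sigma)=u_i\prod_{t=1}^T\frac{1+r_{t,i}\sigma_t}{2}.
$$

**Lemma 1.** *Run discrete AdaBoost on this sample with the hypotheses $g_t(i,\boldsymbol\sigma)=y_i\sigma_t$. At round $t$, its weights satisfy $\sum_{\boldsymbol\sigma}W_t(i,\boldsymbol\sigma)=w_{t,i}$, its weighted error is $(1-\mu_t)/2$, and its coefficient is $a_t$.*

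**Proof.** Suppose the errors before round $t$ are as stated. Then

$$
W_t(i,\boldsymbol\sigma)=W_1(i,\boldsymbol\sigma)\prod_{k<t}\frac1{1+\mu_k\sigma_k}
=W_1(i,\boldsymbol\sigma)\prod_{k<t}\frac{1-\mu_k\sigma_k}{1-\mu_k^2}.
$$

Under $W_1$ and given $i$, the signs are independent with means $r_{k,i}$. Summing over $\boldsymbol\sigma$ therefore gives $w_{t,i}$. The product over $k<t$ does not involve $\sigma_t$, so the mean of $\sigma_t$ under $W_t$ is $\sum_iw_{t,i}r_{t,i}=\mu_t$. Since $g_t$ errs exactly when $\sigma_t=-1$, its error is $(1-\mu_t)/2$ and its coefficient is $a_t$. $\square$

#### 3.3.3. The empirical Bayes term

It may seem surprising that (6) holds on samples with contradictory labels. The reason is that such samples force the $\mu_t$ to be small. Taking $\theta=0$ gives

$$
\epsilon_{\boldsymbol u,H^*}\le\nu_{\boldsymbol u,H_T,0}\le\exp\Big(-\frac12\sum_{t=1}^T\mu_t^2\Big).
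$$

Thus the first term of (4) never exceeds the second. If $\epsilon_{\boldsymbol u,H^*}>0$, the condition $|\mu_t|\ge\gamma$ can hold for at most $2\gamma^{-2}\ln(1/\epsilon_{\boldsymbol u,H^*})$ rounds.

## 4. Conclusion

The update of AdaBoost$_{\mathbb R}$ is the update of discrete AdaBoost, averaged over a random rounding of the weak hypothesis. This reduces the margin theorem of Nock and Nielsen to the single chain (8) and the fact that the weights sum to one. The proof covers every real output range, every initial distribution and every margin threshold, whether or not the labels are consistent.
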